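# Spurious Compact Support in the Unified Wendland–Matérn Covariance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The reparameterized generalized Wendland family contains the Matérn model as the limit case $\mu=\infty$ of its shape parameter, so the likelihood can be asked to choose between compact and global support. We determine what it chooses when the Matérn model is true and the field is observed at $n$ sites filling a convex polytope of dimension $d\le3$.

The maximum likelihood estimator of $\mu$ converges in probability to the finite value $\nu+d+1/2$, where $\nu$ is the smoothness parameter. With probability tending to one, the fitted support is shorter than the diameter of the domain. The likelihood ratio statistic is not tight: divided by $\log n$, it converges to $2/d$, whatever the smoothness and the true scale. Consequently, tests with a fixed critical value and Akaike's criterion reject the true model with probability tending to one. So does the Bayesian information criterion on the line, although not in three dimensions. Keeping $\mu$ above and away from $\nu+d+1/2$ restores tightness. The results cover grids and uniform random designs, and they need no minimal distance between sites.

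## 1. Introduction

Fitting a Gaussian random field (RF) to spatial data starts with the choice of a covariance family. The usual choice is the Matérn family, which is globally supported [22]. Compactly supported families lead to sparse matrices. Among them, the generalized Wendland family [4, 12] controls smoothness in the same way as the Matérn family.

Bevilacqua, Caamaño-Carrillo and Porcu [2] merged the two. After a rescaling of the support, the generalized Wendland correlation tends to the Matérn correlation as its shape parameter $\mu$ tends to infinity. They proposed to estimate $1/\mu$ by maximum likelihood (ML), and they used Akaike's criterion (AIC) to compare the resulting fit with the Matérn fit. This raises a question that does not appear to have been studied: *if the field is Matérn, does the likelihood of the unified model say so?*

The Matérn model is the boundary face $1/\mu=0$ of the parameter space, and no parameter drops out of the covariance there. Classical theory [20] therefore suggests a mixture of chi-squared laws for the likelihood ratio statistic $\Lambda_n$. Fixed domain theory also suggests a tight statistic, because large values of $\mu$ give Gaussian measures equivalent to the true one [4].

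This paper shows that, on a fixed domain,
$$
\frac{\Lambda_n}{\log n}\longrightarrow\frac2d,\qquad \widehat\mu_n\longrightarrow\mu_c:=\nu+d+\frac12
$$
in probability. We also find the growth constant when $\mu$ is confined to an interval below $\mu_c$.

The cause is the singularity of the covariance at the edge of its support. For $\mu<\mu_c$, this singularity makes the likelihood sensitive to fine-scale correlations between sites whose distance is close to the support radius. Radii a few sampling spacings apart test nearly independent features of the data. Maximization thus performs up to about $n^{1/d}$ separate tests, and some of them succeed by chance.

Existing fixed domain likelihood theory for this family stays above $\mu_c$. Bevilacqua et al. [4] fix $\mu$, and require $\mu>\mu_c$ for a fixed support and $\mu\ge\nu+(d+7)/2$ for an estimated one. The general theory of Castruccio [5, 6] covers these two cases for $\mu>\mu_c+1$ and $\mu>\mu_c+2$. Simas and Wallin [21] study the parameters of the spectral tail. Bevilacqua et al. [1] allow an estimated shape in a related hypergeometric family, within its range of equivalent measures. These works concern microergodic parameters, as does [25], and not the choice of support. Information criteria have been studied for selecting the mean of a spatial model [7].

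Several older observations are related to the mechanism. Stein [22] explains that the triangular and exponential covariances give orthogonal measures once the domain is longer than the support. Mardia and Watkins [16] discuss the multimodality of the likelihood of the spherical model. Divergent likelihood ratios and logarithmic penalties are known for mixtures and hidden periodicities [9, 13, 18], where a parameter is absent under the null hypothesis. Our lower bound uses the truncated second moment method, familiar from the random energy model [10] and from signal detection [14].

Section 2 describes the model and the sampling scheme. Section 3 measures the information carried by the edge of the support. Section 4 proves the main theorem, Section 5 applies it to model selection, and Section 6 concludes.

## 2. The unified model and its likelihood

### 2.1. The Wendland–Matérn family

Throughout, $d\in\{1,2,3\}$, the smoothness $\nu\ge0$ is known, and
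$$
\lambda=\nu+\frac{d+1}2,\qquad \kappa=d-\frac12,\qquad \psi(\mu)=\frac{\mu-\nu-1}{\kappa}.
$$
Thus $\mu_c=\lambda+d/2$ and $\psi(\mu_c)=1$. For a function $w$ on $[0,\infty)$, put
$$
Tw(r)=\int_r^\infty(t^2-r^2)^\nu w(t)\,dt=\frac12\int_0^\infty v^\nu\,\frac{w(\sqrt{r^2+v})}{\sqrt{r^2+v}}\,dv. \tag{1}
$$
Up to normalization at $r=0$, the generalized Wendland correlation $\mathcal{GW}_{\nu,\mu,\delta}$ with support radius $\delta$ is $Tw$ for $w(t)=(1-t/\delta)_+^{\mu-1}$. This follows from the usual definition by an integration by parts. Likewise, the Matérn correlation $\mathcal M_{\nu+1/2,\beta}$ is a multiple of $Tw$ for $w(t)=e^{-t/\beta}$.

The unified model of [2] is
$$
\varphi_{\nu,\mu,\beta}=\mathcal{GW}_{\nu,\mu,\delta_{\nu,\mu,\beta}},\qquad
\delta_{\nu,\mu,\beta}=\beta\left(\frac{\Gamma(\mu+2\nu+1)}{\Gamma(\mu)}\right)^{1/(1+2\nu)},
$$
completed by its limit $\varphi_{\nu,\infty,\beta}=\mathcal M_{\nu+1/2,\beta}$. It is positive definite in $\mathbb R^d$ for $\mu\ge\lambda$.

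The Matérn spectral density is a multiple of $(\beta^{-2}+\|\xi\|^2)^{-\lambda}$. We use one known fact about the Wendland spectrum; see [4] for its decay and [8] for its strict positivity. If $\mu\ge\lambda$ and $\mu>1$, then
$$
\widehat{\mathcal{GW}}_{\nu,\mu,1}(\xi)\asymp(1+\|\xi\|^2)^{-\lambda},\qquad \xi\in\mathbb R^d. \tag{2}
$$

### 2.2. Sampling scheme and likelihood ratio

Let $D\subset\mathbb R^d$ be a compact convex polytope with nonempty interior and diameter $\Delta$. Let $S_n=\{s_1,\dots,s_n\}\subset D$ be a set of distinct sites. We write
$$
1/N=\max_{x\in D}\operatorname{dist}(x,S_n)
$$
for the fill distance, and $L$ for the largest number of sites in a closed ball of radius $1/N$. Our only assumption on the design is
$$
L=n^{o(1)}. \tag{S}
$$
Since $cN^d\le n\le CLN^d$, it implies $\log N\sim d^{-1}\log n$. Condition (S) holds for grids and other quasi-uniform designs, with $L$ bounded. It holds almost surely, with $L=O(\log n)$, for independent sites whose density is bounded above and below on $D$.

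The data $\boldsymbol Z_n$ are the values on $S_n$ of a zero-mean Gaussian RF with covariance $\sigma_0^2\mathcal M_{\nu+1/2,\beta_0}$. Let $\mathcal L_n(\sigma^2,\mu,\beta)$ be the log-likelihood of the model $\sigma^2\varphi_{\nu,\mu,\beta}$. The *admissible* parameters are
$$
\sigma^2>0,\qquad \beta\in[\beta_-,\beta_+]\subset(0,\infty),\qquad \mu\in[\mu_-,\mu_+]\subset[\lambda,\infty].
$$
We assume $\beta_0\in[\beta_-,\beta_+]$ and $\nu+1<\mu_-<\infty$. The inequality $\mu_->\nu+1$ is automatic for $d\ge2$, and for $d=1$ it only excludes $\mu_-=\lambda$.

Let $\widehat\mu_n$ and $\widehat\delta_n$ be the shape and the support radius of any admissible maximizer, and let
$$
\Lambda_n=2\Big\{\max_{\sigma^2,\mu,\beta}\mathcal L_n(\sigma^2,\mu,\beta)-\max_{\sigma^2,\beta}\mathcal L_n(\sigma^2,\infty,\beta)\Big\}.
$$
Put $\bar\mu=\min(\mu_+,\mu_c)$. For the lower bounds, we ask that the range of $\beta$ allow supports both shorter and longer than the domain:
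$$
\delta_{\nu,\bar\mu,\beta_-}<\Delta<\delta_{\nu,\bar\mu,\beta_+}. \tag{R}
$$

### 2.3. Whitened covariance matrices

We index the correlations by $\theta=(1/\mu,b)$, where $b=\delta/\mu$ for finite $\mu$ and $b=\beta$ for $\mu=\infty$. Since $\delta_{\nu,\mu,\beta}/\mu\to\beta$, the admissible parameters and the Matérn parameters lie in a rectangle
$$
\Theta=[0,1/\mu_-]\times[b_-,b_+],\qquad b_->0.
$$
Let $w_\theta$ be the corresponding function in Section 2.1, and let $k_\theta=Tw_\theta$. Multiplying the data by a constant changes none of $\Lambda_n$, $\widehat\mu_n$ and $\widehat\delta_n$. We may therefore assume that the true covariance is $k_0=k_{\theta_0}$, where $\theta_0=(0,\beta_0)$.

Let $\Sigma_0$ be the true covariance matrix, so that $X=\Sigma_0^{-1/2}\boldsymbol Z_n$ is standard normal. For a kernel $F$, write
$$
[F]=\Sigma_0^{-1/2}\big(F(s_i,s_j)\big)_{i,j}\Sigma_0^{-1/2}.
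$$
A function $k(r)$ is identified with the kernel $k(\|x-y\|)$. Define
$$
A_\theta=[k_\theta]-I,\qquad A_{\tau,\theta}=\tau[k_\theta]-I\quad(\tau>0).
$$
The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and the spectral norm is $\|\cdot\|_{\rm op}$. Constants $c,C>0$ do not depend on $n$, on $\theta$, or on the scale $\rho$ used below. We always take $n$ large.

The reproducing kernel Hilbert space $\mathcal H$ of $k_0$ is the Sobolev space $H^\lambda(\mathbb R^d)$, with an equivalent norm. The quantity $\|[F]\|_F$ is the least norm in $\mathcal H\otimes\mathcal H$ of a function that agrees with $F$ on $S_n\times S_n$. Hence
$$
\|[F]\|_F\le C\|F\|_{H^{2\lambda}(\mathbb R^{2d})},\qquad
\|[k]\|_F\le C\big\|k(\|\cdot\|)\big\|_{H^{2\lambda}(\mathbb R^d)}. \tag{3}
$$
The second bound is the first one applied to $\chi(x)k(\|x-y\|)$, where $\chi$ is a smooth cutoff equal to one on $D$.

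## 3. The information carried by the edge of the support

We first show that all the matrices $I+A_\theta$ are well conditioned.

**Lemma 1.** *For all $\theta\in\Theta$, we have $cI\preceq I+A_\theta\preceq CI$.*

*Proof.* It suffices to show that $\widehat k_\theta(\xi)\asymp(1+\|\xi\|^2)^{-\lambda}$ uniformly in $\theta$. This is clear for $\mu=\infty$. For finite $\mu$, the beta integral gives
$$
w_\theta(t)=E(1-t/Y)_+^{\mu_--1},\qquad Y/\delta\sim{\rm Beta}(\mu_-,\mu-\mu_-),
$$
with $Y=\delta$ if $\mu=\mu_-$. By scaling and by (2) at $\mu_-$,
$$
\widehat k_\theta(\xi)\asymp E(Y^{-2}+\|\xi\|^2)^{-\lambda}.
$$
The ratio of this expectation to $(1+\|\xi\|^2)^{-\lambda}$ lies between $E\min(1,Y)^{2\lambda}$ and $E\max(1,Y)^{2\lambda}$. Now $EY=\mu_-b$, and $EY^j\le b^j\Gamma(\mu_-+j)/\Gamma(\mu_-)$ for every positive integer $j$. These moments bound the second quantity from above. By the Paley–Zygmund inequality, they also bound the first from below. ∎

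Next we cut the neighbourhood of the edge into dyadic shells. Fix a smooth function $\eta$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$, and put $\rho_0=\min(\mu_-b_-,1)/2$. For $\rho\in\{\rho_0,\rho_0/2,\rho_0/4,\dots\}$, define
$$
e_{\theta,\rho}(r)=k_\theta(r)\left\{\eta\Big(\frac{\delta-r}\rho\Big)-\eta\Big(\frac{2(\delta-r)}\rho\Big)\right\},\qquad E_{\theta,\rho}=[e_{\theta,\rho}].
$$
The function $e_{\theta,\rho}$ is supported in $\rho/4\le\delta-r\le\rho$, and we take it to be zero when $\mu=\infty$. Sums over $\rho$ run over these dyadic scales. Define $R_\theta$ by
$$
A_\theta=R_\theta+\sum_\rho E_{\theta,\rho}. \tag{4}
$$

**Lemma 2.** *For $\theta,\theta'\in\Theta$, we have $\|R_\theta-R_{\theta'}\|_F\le C\|\theta-\theta'\|$. Since $R_{\theta_0}=0$, also $\|R_\theta\|_F\le C$.*

*Proof.* Fix an integer $m\ge2\lambda$ and let $\zeta(t)=\eta(t/\rho_0)$. Then $I+R_\theta=[T(\zeta w_\theta)]+[u_\theta]$, where
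$$
u_\theta(r)=\big\{1-\eta((\delta-r)/\rho_0)\big\}\,T\big((1-\zeta)w_\theta\big)(r).
$$
The function $w_\theta(t)$ is jointly smooth in $(\theta,t)$ on $\{t<\delta\}$, including at $1/\mu=0$. Direct differentiation gives
$$
\|\nabla_\theta w_\theta(t)\|\le C(1+t^2)(1-t/\delta)^{\mu-2},\qquad t<\delta,
$$
where the last factor is read as $e^{-t/b}$ when $\mu=\infty$. Because $\mu_->1$, the map $\theta\mapsto w_\theta$ is therefore Lipschitz into $L^1((1+t)^{2\nu}dt)$.

Consider $u_\theta(\|x\|)$ near a point $(x_1,\theta_1)$. If $\|x_1\|\ge\delta_1$, it vanishes there. Otherwise, split the integral (1) with a smooth cutoff placed strictly between $\|x_1\|$ and $\delta_1$. The inner part is jointly smooth in $(x,\theta)$, by the second form of (1). In the outer part, the factor $(t^2-\|x\|^2)^\nu$ is smooth in $x$, and the weighted $L^1$ bound applies. By compactness, $\theta\mapsto u_\theta(\|\cdot\|)$ is Lipschitz into $C^m(\{\|x\|\le\Delta+1\})$. After a cutoff outside $\{\|x\|\le\Delta\}$, (3) gives the required bound for $[u_\theta]$.

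It remains to treat $f=\zeta(w_\theta-w_{\theta'})$. Put $\epsilon=\|\theta-\theta'\|$. Since $f(0)=0$, we can write $f(t)=f'(0)\,t\zeta(t)+\tilde f(t)$, with
$$
|f'(0)|\le C\epsilon,\qquad |\tilde f^{(j)}(t)|\le C\epsilon\,t^{2-j}\quad(0\le j\le m).
$$
By the second form of (1), $T(t\zeta)(\|x\|)$ is smooth and compactly supported. Split $\tilde f$ with a smooth dyadic partition of unity. The operator $T$ maps the piece at scale $\rho$ to $\rho^{2\nu+3}g(x/\rho)$, where $g$ is supported in the unit ball and $\|g\|_{C^m}\le C\epsilon$. The $H^{2\lambda}$ norm of this function is at most
$$
C\epsilon\rho^{2\nu+3-2\lambda+d/2}=C\epsilon\rho^{2-d/2}.
$$
These bounds are summable because $d\le3$, and (3) completes the proof. ∎

The matrices $E_{\theta,\rho}$ vanish outside $\Theta_e=\{\theta\in\Theta:\delta\le\Delta+1\}$. On $\Theta_e$ the shape $\mu$ is bounded, and $(\mu,\delta)$ is an equivalent system of smooth coordinates. From now on, $m$ is an integer larger than $2\lambda$ and larger than $\mu+\nu+1$ throughout $\Theta_e$. For $r>0$, a change of variable in (1) gives
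$$
k_\theta(r)=(\delta-r)_+^{\mu+\nu}\;\delta^{1-\mu}\int_0^1v^\nu(1-v)^{\mu-1}\{2r+v(\delta-r)\}^\nu dv. \tag{5}
$$
The factor that multiplies the truncated power is positive and smooth in $(r,\mu,\delta)$.

For $\theta\in\Theta_e$, put
$$
h=(\Delta-\delta)_+,\qquad \gamma=\mu-\nu-1=\kappa\psi(\mu).
$$
Then $\gamma\ge\gamma_0:=\min(\mu_--\nu-1,\,1/2)>0$. The next lemma measures the set of pairs of points that see the edge. We write $\mathbb B(x,r)$ for a closed ball.

**Lemma 3.** *Let $\theta\in\Theta_e$ and $0<\rho\le\rho_0$.*

*(a) The pairs $(x,y)$ of points within distance $\rho$ of $D$ such that $\big|\|x-y\|-\delta\big|\le\rho$ form a set of volume at most $C\rho(h+\rho)^{2\kappa}$.*

*(b) If $h\ge C\rho$, the set*
$$
\Omega=\big\{(x,y):\ \mathbb B(x,m\rho)\cup\mathbb B(y,m\rho)\subset D,\ \ \rho/2\le\delta-\|x-y\|\le\rho\big\}
$$
*has volume at least $c\rho h^{2\kappa}$.*

*Proof.* (a) Write $x\in D$ as a convex combination $\sum p_iv_i$ of the vertices. For $y\in D$,
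$$
\|x-y\|^2=\sum_ip_i\|v_i-y\|^2-\frac12\sum_{i,j}p_ip_j\|v_i-v_j\|^2\le\Delta^2-c\,(1-\max_ip_i).
$$
Hence both points of a pair in (a) lie within $C(h+\rho)$ of a vertex. This confines $x$ to a set of volume $C(h+\rho)^d$. Given $x$, the point $y$ also lies in a shell of width $2\rho$, so it is confined to a set of volume $C\rho(h+\rho)^{d-1}$. Finally, $2d-1=2\kappa$.

(b) Take vertices $v,v'$ at distance $\Delta$ and a ball $\mathbb B(z,r_0)\subset D$. With $t=h/\Delta$, the points $x_0=(1-t)v+tz$ and $y_0=(1-t)v'+tz$ are at distance $\delta$. By convexity, the balls of radius $tr_0$ around them lie in $D$. For each $x\in\mathbb B(x_0,tr_0/8)$, the required shell around $x$ meets $\mathbb B(y_0,tr_0/2)$ in volume at least $c\rho h^{d-1}$. ∎

The size of each shell matrix is governed by
$$
\omega_\theta(\rho)=\rho^\gamma\min\big\{(1+h/\rho)^\kappa,\ L(1+Nh)^\kappa\big\}.
$$
We set $\omega_\theta=0$ outside $\Theta_e$.

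**Lemma 4.** *For $\theta\in\Theta_e$,*
$$
\|E_{\theta,\rho}\|_F+\rho\,\|\partial_\delta E_{\theta,\rho}\|_F+\frac{\|\partial_\mu E_{\theta,\rho}\|_F}{|\log\rho|}\le C\omega_\theta(\rho), \tag{6}
$$
$$
\|E_{\theta,\rho}\|_{\rm op}\le C\rho^{\mu-\lambda}. \tag{7}
$$
*If the support radii of $\theta_1,\theta_2,\ldots\in\Theta_e$ differ pairwise by at least $\rho$, then for all real $a_j$,*
$$
\Big\|\sum_ja_jE_{\theta_j,\rho}\Big\|_F^2\le C\sum_ja_j^2\,\omega_{\theta_j}(\rho)^2. \tag{8}
$$

*Proof.* Let $S^\rho$ be the $\rho$-neighbourhood of $S_n$. Mollifying the indicator of $S^{\rho/2}$ gives a function $\chi$ that equals one on $S_n$, is supported in $S^\rho$, and satisfies $|\partial^\alpha\chi|\le C\rho^{-|\alpha|}$. Apply (3) to $\chi(x)\chi(y)F(x,y)$, and use
$$
(1+\|\xi\|^2)^{2\lambda}\le\rho^{-4\lambda}(1+\rho^2\|\xi\|^2)^m.
$$
For smooth $F$ this yields
$$
\|[F]\|_F^2\le C\rho^{-4\lambda}\sum_{|\alpha|\le m}\rho^{2|\alpha|}\int_{S^\rho\times S^\rho}|\partial^\alpha F|^2. \tag{9}
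$$

By (5), the derivatives of order $j$ of $e_{\theta,\rho}$ are $O(\rho^{\mu+\nu-j})$. Differentiation in $\delta$ costs a further factor $\rho^{-1}$, and differentiation in $\mu$ costs a factor $|\log\rho|$.

By Lemma 3(a), the support of this kernel meets $S^\rho\times S^\rho$ in volume at most $C\rho^{2d}(1+h/\rho)^{2\kappa}$. This is the bound needed for $\rho\ge1/N$. When $\rho<1/N$, the volume is also at most $C\rho^{2d}$ times the number of pairs of sites with $\big|\|s_i-s_j\|-\delta\big|\le3/N$. The sets $\mathbb B(s_i,1/N)\times\mathbb B(s_j,1/N)$ overlap at most $L^2$ times. Lemma 3(a) at scale $5/N$ therefore bounds the number of such pairs by $CL^2(1+Nh)^{2\kappa}$.

Since $\mu+\nu-2\lambda+d=\gamma$, inequality (6) follows. So does (8), because the right side of (9) is additive over kernels with disjoint supports.

For (7), regard $e_{\theta,\rho}$ as a function on $\mathbb R^d$. The function $(1-\rho^2\nabla^2)^me_{\theta,\rho}$ is radial and is $O(\rho^{\mu+\nu})$. It is supported in a shell of width $\rho$ with radii in $[\rho_0,\Delta+1]$. The decay of the Fourier transform of the uniform measure on a sphere gives
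$$
|\widehat e_{\theta,\rho}(\xi)|\le C\rho^{\mu+\nu+1}(1+\|\xi\|)^{-(d-1)/2}(1+\rho^2\|\xi\|^2)^{-m}\le C\rho^{\mu-\lambda}\,\widehat k_0(\xi).
$$
This implies (7). ∎

We record three consequences. First, suppose that $\omega_\theta(\rho)\le K\rho^a$ on a convex subset of $\Theta$, with $K\ge1$ and $0<a<1$. Summing $K\rho^a\min(1,\|\theta-\theta'\|/\rho)$ over $\rho$ and using Lemma 2, we obtain on that subset
$$
\|A_\theta\|_F\le CK,\qquad \|A_\theta-A_{\theta'}\|_F\le CK\|\theta-\theta'\|^a. \tag{10}
$$

Second, define
$$
q_\theta=N^{-\gamma}(1+Nh)^\kappa.
$$
The definition of $\omega_\theta$ gives
$$
\omega_\theta(\rho)\le
\begin{cases}
C\rho^\gamma+Cq_\theta(N\rho)^{\gamma-\kappa},&\rho\ge1/N,\\
Lq_\theta(N\rho)^\gamma,&\rho<1/N.
\end{cases} \tag{11}
$$

Third, $\omega_\theta(\rho)\le C(\rho^\gamma+\rho^{\gamma-\kappa}h^\kappa)$. The term $\rho^{\gamma-\kappa}h^\kappa$ is monotone in $\rho$, so it is at most $\max(q_\theta,\Delta^\kappa)$ on $[1/N,1]$. Together with (11), this gives at all scales
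$$
\omega_\theta(\rho)\le CL(1+q_\theta)\min\{1,(N\rho)^{\gamma_0}\}. \tag{12}
$$

The last lemma is a converse: a large value of $q_\theta$ is visible in the data, whatever the fitted variance.

**Lemma 5.** *Let $\mathcal T$ be a compact subinterval of $(0,\infty)$. For $\tau\in\mathcal T$ and $\theta\in\Theta_e$, we have $q_\theta\le C(1+\|A_{\tau,\theta}\|_F)$.*

*Proof.* Let $\rho=K/N$, where the constant $K$ is fixed below. If $h<C\rho$, then $q_\theta$ is bounded. We may thus assume that Lemma 3(b) applies.

*Step 1: local contrasts.* Put $\mathbb B_x=\mathbb B(x,(m+1)\rho)$. For $a\in\mathbb R^n$, write $a(f)=\sum_ia_if(s_i)$. Then $\|\Sigma_0^{1/2}a\|$ is the norm of this functional on $\mathcal H$. Let $V_x$ be the space of vectors $a$ that are supported on the sites in $\mathbb B_x$ and annihilate polynomials of degree less than $m$. Let $P_x$ be the orthogonal projection onto $\Sigma_0^{1/2}V_x$.

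Apply the Bramble–Hilbert lemma, in its fractional form [11], on the doubled ball $2\mathbb B_x$, and multiply by a cutoff. For each $f\in H^\lambda$, this gives a function $f_x$ that differs from $f$ on $\mathbb B_x$ by a polynomial of degree less than $\lambda$ and satisfies
$$
\|f_x\|_{H^\lambda(\mathbb R^d)}+\rho^{d/2-\lambda}\|f_x\|_\infty\le C|f|_{H^\lambda(2\mathbb B_x)}.
$$
The right side is the Sobolev–Slobodeckij seminorm. For $a\in V_x$ we have $a(f)=a(f_x)$, and hence
$$
\|\Sigma_0^{1/2}a\|\le C\rho^{\lambda-d/2}\|a\|_1. \tag{13}
$$

Given $z\in\mathbb R^n$, choose $f$ with values $\Sigma_0^{1/2}z$ on $S_n$ and with $\|f\|_{\mathcal H}=\|z\|$. Then $z^\top\Sigma_0^{1/2}a=a(f_x)$ for $a\in V_x$, so $\|P_xz\|\le C|f|_{H^\lambda(2\mathbb B_x)}$. Squaring and integrating in $x$ shows that $G=\int P_x\,dx$ satisfies $G\preceq C\rho^dI$. Therefore, for symmetric $A$,
$$
\iint\|P_xAP_y\|_F^2\,dx\,dy=\operatorname{tr}(GAGA)\le C\rho^{2d}\|A\|_F^2. \tag{14}
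$$

*Step 2: contrasts that detect the edge.* We use local polynomial reproduction [24, Theorem 3.14], which applies because $D$ satisfies an interior cone condition. For each $x\in D$, it provides $p(x)\in\mathbb R^n$ with $\|p(x)\|_1\le C_1$, supported on the sites within $C_2/N$ of $x$, such that $p(x)(f)=f(x)$ for all polynomials of degree less than $m$. Take $K\ge C_2$.

For $(x,y)\in\Omega$, put $u=(x-y)/\|x-y\|$ and
$$
a=\sum_{i=0}^m(-1)^i\binom mi\,p(x+i\rho u)\in V_x,\qquad
a'=\sum_{j=0}^m(-1)^j\binom mj\,p(y-j\rho u)\in V_y.
$$
Let $\Sigma_\theta$ be the covariance matrix of $k_\theta$. All distances that enter $a^\top\Sigma_\theta a'$ are at least $\delta-3\rho$. At such distances $|k_\theta'|\le C\rho^{\mu+\nu-1}$, by (5). Thus
$$
a^\top\Sigma_\theta a'=\sum_{i,j}(-1)^{i+j}\binom mi\binom mj\,k_\theta\big(\|x-y\|+(i+j)\rho\big)+O(\rho^{\mu+\nu}/K),
$$
with an implied constant independent of $K$.

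Only the term $i=j=0$ is nonzero, and it is at least $c\rho^{\mu+\nu}$. Fix $K$ so large that the error is less than half of this. On the other hand, $a^\top\Sigma_0a'=O(\rho^m)$ by Taylor expansion, since $k_0$ is smooth away from the origin. It follows that $a^\top(\tau\Sigma_\theta-\Sigma_0)a'\ge c\rho^{\mu+\nu}$.

By (13), $\|P_xA_{\tau,\theta}P_y\|_F\ge c\rho^\gamma$ on $\Omega$. Now (14) and Lemma 3(b) give
$$
\|A_{\tau,\theta}\|_F^2\ge c\rho^{2\gamma}(h/\rho)^{2\kappa}\ge cq_\theta^2.\qquad ∎
$$

## 4. Maximum likelihood when the Matérn model is true

For a symmetric matrix $V$, let $Q(V)=\frac12(X^\top VX-\operatorname{tr}V)$. The Hanson–Wright inequality [19] implies
$$
P\big(|Q(V)|>t\|V\|_F\big)\le2e^{-ct},\qquad t>0. \tag{15}
$$
The log-likelihood ratio of the covariance $\tau k_\theta$ to the true covariance is
$$
\ell(\tau,\theta)=Q(\tilde A_{\tau,\theta})-\mathcal K(A_{\tau,\theta}),
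$$
where
$$
\tilde A=I-(I+A)^{-1},\qquad \mathcal K(A)=\tfrac12\operatorname{tr}\{\log(I+A)-\tilde A\}.
$$

Write $\widehat\ell(\theta)=\max_\tau\ell(\tau,\theta)$. The maximum is attained at $\widehat\tau_\theta=X^\top(I+A_\theta)^{-1}X/n$. The event $\{n/2\le\|X\|^2\le2n\}$ has probability tending to one. On this event, Lemma 1 places every $\widehat\tau_\theta$ in a fixed compact interval $\mathcal T\subset(0,\infty)$, which we take to contain $1$.

For $\tau\in\mathcal T$, the eigenvalues of $A_{\tau,\theta}$ lie in a fixed compact subset of $(-1,\infty)$. Such matrices satisfy
$$
\begin{gathered}
\mathcal K(A)\asymp\|A\|_F^2,\qquad \|\tilde A-\tilde A'\|_F\le C\|A-A'\|_F,\\
|\mathcal K(A)-\mathcal K(A')|\le C(\|A\|_F+\|A'\|_F)\,\|A-A'\|_F.
\end{gathered} \tag{16}
$$

The main theorem rests on three propositions. The first identifies the parameters at which the likelihood ratio stays bounded.

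**Proposition 1.** *For each $\epsilon>0$, the supremum of $|\widehat\ell(\theta)|$ over $\{\mu\ge\mu_c+\epsilon\}\cup\{\delta\ge\Delta\}$ is $O_P(1)$.*

*Proof.* Both sets are convex subsets of $\Theta$. On the first, $\gamma\ge\kappa+\epsilon$, so $\omega_\theta(\rho)\le C\rho^\epsilon$. On the second, $h=0$, so $\omega_\theta(\rho)\le\rho^{\gamma_0}$.

By (10) and (16), the matrices $\tilde A_\theta$ are bounded in Frobenius norm. Moreover, for $u\le1$ they can be covered by $Cu^{-C}$ balls of radius $u$, uniformly in $n$. Chaining with the exponential tails (15), as in [23, Theorem 2.2.4], gives $\sup|Q(\tilde A_\theta)|=O_P(1)$. Hence $\sup|\ell(1,\theta)|=O_P(1)$.

Finally, uniformly in $\theta$,
$$
n\widehat\tau_\theta=\|X\|^2-\operatorname{tr}\tilde A_\theta-2Q(\tilde A_\theta)=n+O_P(\sqrt n).
$$
So $\widehat\ell(\theta)-\ell(1,\theta)=\frac n2(\widehat\tau_\theta-1-\log\widehat\tau_\theta)$ is uniformly $O_P(1)$. ∎

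The second proposition counts the distinguishable models that can compete with the true one.

**Proposition 2.** *Let $\mu'\in[\mu_-,\infty]$ and $s>\min\{1,\psi(\mu')\}$. With probability tending to one, $\widehat\ell(\theta)\le s\log N$ for all $\theta\in\Theta$ with $\mu\le\mu'$.*

*Proof.* *Step 1: a uniform modulus of continuity.* On all of $\Theta$, we have $\omega_\theta(\rho)\le CLN^\kappa\rho^{\gamma_0}$. By (10), the family $\{A_{\tau,\theta}:\tau\in\mathcal T,\theta\in\Theta\}$ has an $n^{-2}$-net in Frobenius norm with at most $N^C$ elements.

Apply (15), with $t$ a large multiple of $\log N$, to $\tilde A-\tilde A'$ for all pairs in this net. To pass from the net to the whole family, use $|Q(V)|\le(\|X\|^2+n)\|V\|_F$. With probability tending to one, all members of the family then satisfy
$$
|Q(\tilde A)-Q(\tilde A')|\le C\log N\,\|A-A'\|_F+1. \tag{17}
$$

The family contains $A'=0$. Thus (16) and (17) give $\ell(\tau,\theta)<0$ whenever $\|A_{\tau,\theta}\|_F>\log^2N$. In view of Proposition 1, it remains to consider the deterministic set
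$$
\mathcal C=\{(\tau,\theta):\ \tau\in\mathcal T,\ \mu\le\mu',\ \delta<\Delta,\ \|A_{\tau,\theta}\|_F\le\log^2N\}.
$$

*Step 2: covering $\mathcal C$.* Put $\psi'=\min\{1,\psi(\mu')\}$. By Lemma 5, $q_\theta\le C\log^2N$ on $\mathcal C$. Together with $h\le\Delta$, this gives $Nh\le N^{\psi'+o(1)}$.

Fix $\epsilon>0$, and divide the $(\mu,\delta)$ plane into rectangles with sides $N^{-\epsilon}$ and $N^{-1-\epsilon}$. Their intersections with $\{\theta\in\Theta:\delta<\Delta\}$ are convex in these coordinates, and we call them cells. At most $N^{\psi'+2\epsilon+o(1)}$ cells meet the projection of $\mathcal C$.

On such a cell $q_\theta$ varies by a bounded factor. So (12) gives
$$
\omega_\theta(\rho)\le N^{o(1)}\min\{1,(N\rho)^{\gamma_0}\}
$$
throughout the cell. In (4), use the derivative bounds in (6) for $\rho\ge N^{-1-\epsilon/2}$ and the size bound for smaller $\rho$. For $\theta,\theta'$ in the cell, this yields
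$$
\|A_\theta-A_{\theta'}\|_F\le N^{o(1)}\big(N^{-\epsilon/2}+N^{-\gamma_0\epsilon/2}\big)\le N^{-\gamma_0\epsilon/4}.
$$

Fix $\theta'$ in the cell. The matrices $A_{\tau,\theta}$ with $(\tau,\theta)\in\mathcal C$ and $\theta$ in the cell lie within $CN^{-\gamma_0\epsilon/4}$ of the line $\tau\mapsto A_{\tau,\theta'}$. They also have norm at most $\log^2N$. They can therefore be split into $C\log^4N$ classes of diameter at most $\log^{-2}N$.

*Step 3: a union bound.* We have split $\mathcal C$ into at most $N^{\psi'+2\epsilon+o(1)}$ classes. By (16) and (17), $\ell$ varies by at most a constant within each class. For one representative of each class, $Ee^{\ell}=1$, so $P(\ell>t)\le e^{-t}$. Taking $2\epsilon<s-\psi'$ completes the proof. ∎

The third proposition shows that this count is attained.

**Proposition 3.** *Assume (R).*

*(a) If $\mu_-<\bar\mu$ and $0<s<\psi(\bar\mu)$, then with probability tending to one some admissible $\theta$ has $\ell(1,\theta)\ge s\log N$.*

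*(b) If $\mu_-=\mu_+\in(\lambda,\mu_c)$ and $L$ is bounded, the same holds for some $s>0$.*

*Proof.* *Step 1: many models at a prescribed distance from the truth.* If $\mu$ stays below and away from $\mu_c$, the bounds in (11) sum geometrically. With Lemmas 2, 4 and 5, they give
$$
cq_\theta-1\le\|A_\theta\|_F\le C+CLq_\theta. \tag{18}
$$

In case (a), choose $\mu_-<\mu_1<\mu_*<\mu_2<\bar\mu$ close to $\bar\mu$. We require that $\psi_*:=\psi(\mu_*)>s$, and that $(\mu,\delta)$ be admissible whenever $\mu\in[\mu_1,\mu_2]$ and $\delta$ is near $\Delta$. This is possible by (R). Choose $\epsilon>0$ with $\psi_*-4\epsilon>s$, and put $h_*=N^{\psi_*-1}$, which tends to zero.

For $h\in[h_*,2h_*]$ we have $q_\theta\asymp N^{\mu_*-\mu}$. By (18), $\|A_\theta\|_F$ exceeds a positive power of $N$ at $\mu_1$ and is bounded at $\mu_2$. By continuity, for each such $h$ there is $\mu\in[\mu_1,\mu_2]$ for which
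$$
\tfrac14\|A_\theta\|_F^2=(\psi_*-4\epsilon)\log N.
$$

In case (b), let $\mu_1=\mu_*=\mu_2$ be the fixed shape, and put $\psi_*=\psi(\mu_*)$ and $\epsilon=\psi_*/5$. Define $h_*$ by $N^{-2\gamma}(Nh_*)^{2\kappa}=s_0\log N$, where $s_0>0$ is a constant. By (18), $\frac14\|A_\theta\|_F^2$ lies between $cs_0\log N$ and $Cs_0\log N$ for $h\in[h_*,2h_*]$. Choose $s_0$ so that $Cs_0\le\psi_*-4\epsilon$, and then take $s<cs_0$.

In both cases, let $h$ run through $[h_*,2h_*]$ in steps of $\rho_*=N^{-1+\epsilon}$. This produces at least $N^{\psi_*-\epsilon}$ admissible parameters $\theta_j$. For some constant $s'>s$, their matrices $A_j=A_{\theta_j}$ satisfy
$$
s'\log N\le v_j:=\tfrac14\|A_j\|_F^2\le(\psi_*-4\epsilon)\log N. \tag{19}
$$

*Step 2: near orthogonality.* By Lemma 5, $q_{\theta_j}\le C\sqrt{\log N}$. Put
$$
H_j=\sum_{\rho\le\rho_*}E_{\theta_j,\rho}.
$$
By (11), the scales above $\rho_*$ contribute at most $C+C\sqrt{\log N}\,N^{-\epsilon(\mu_c-\mu_2)}$ in Frobenius norm. Combining this with Lemma 2, and using (7) with $\mu_1>\lambda$, we get
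$$
\|A_j-H_j\|_F\le C,\qquad \|H_j\|_{\rm op}\le N^{-c}. \tag{20}
$$

Apply (8) and (12) at each scale $\rho\le\rho_*$, and sum over the scales. This gives
$$
\Big\|\sum_ja_jH_j\Big\|_F\le N^{o(1)}\Big(\sum_ja_j^2\Big)^{1/2}.
$$
So the Gram matrix $(\langle H_i,H_j\rangle)$ has spectral norm at most $N^{o(1)}$. Each of its rows therefore has at most $N^{\epsilon+o(1)}$ entries larger than $N^{-\epsilon/2}$ in absolute value. A greedy selection retains $M\ge N^{\psi_*-3\epsilon}$ indices such that
$$
|\langle H_i,H_j\rangle|\le N^{-\epsilon/2},\qquad i\ne j. \tag{21}
$$
All estimates below are uniform over these indices.

*Step 3: a truncated second moment.* If $\|H\|_{\rm op}\le1/2$, then
$$
\log Ee^{Q(H)}=-\tfrac12\operatorname{tr}\{\log(I-H)+H\}=\tfrac14\|H\|_F^2+O(\|H\|_{\rm op}\|H\|_F^2).
$$
Define $Y_j=e^{Q(H_j)}/Ee^{Q(H_j)}$. By (19)–(21),
$$
\log Ee^{Q(H_j)}=v_j+O(\sqrt{v_j}),\qquad EY_iY_j=1+o(1)\quad(i\ne j).
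$$
From (20) we also have $\|A_j^2\|_F\le C$. Since $\tilde A=A-A^2(I+A)^{-1}$ and $\mathcal K(A)=\frac14\|A\|_F^2+O(\|A\|_F\|A^2\|_F)$, it follows that
$$
\|\tilde A_j-H_j\|_F\le C,\qquad \mathcal K(A_j)=v_j+O(\sqrt{v_j}).
$$

Let $P_j$ be the probability measure with density $Y_j$ with respect to $P$. Under $P_j$, the vector $X$ is $\mathcal N(0,(I-H_j)^{-1})$. Hence $Q(V)$ has mean $\frac12\langle V,H_j\rangle+o(\|V\|_F)$ and variance at most $C\|V\|_F^2$. Therefore both $\log Y_j$ and $\ell(1,\theta_j)$ have mean $v_j+O(\sqrt{v_j})$ and variance $O(v_j)$ under $P_j$. By Chebyshev's inequality, the events
$$
\mathcal E_j=\big\{\ell(1,\theta_j)\ge v_j-v_j^{2/3},\ \ \log Y_j\le v_j+v_j^{2/3}\big\}
$$
satisfy $P_j(\mathcal E_j)\to1$.

Let $W=M^{-1}\sum_jY_j\mathbf 1_{\mathcal E_j}$. Then $EW\to1$, and
$$
EW^2\le1+o(1)+M^{-1}\max_je^{v_j+v_j^{2/3}}\le1+o(1)+N^{-\epsilon+o(1)}.
$$
Hence $P(W>0)\ge(EW)^2/EW^2\to1$. When $W>0$, some $\mathcal E_j$ occurs, and (19) gives $\ell(1,\theta_j)\ge s\log N$. ∎

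The three propositions combine into the main result.

**Theorem 1.** *Let the true covariance be $\sigma_0^2\mathcal M_{\nu+1/2,\beta_0}$, in the setting of Section 2.2, and assume (S).*

*(i) If $\mu_-<\bar\mu=\min(\mu_+,\mu_c)$ and (R) holds, then*
$$
\frac{\Lambda_n}{\log n}\xrightarrow{\ P\ }\frac2d\cdot\frac{\bar\mu-\nu-1}{d-1/2},\qquad
\widehat\mu_n\xrightarrow{\ P\ }\bar\mu,\qquad P(\widehat\delta_n<\Delta)\to1.
$$
*In particular, for the unified model, where $\mu_+=\infty$, the first two limits are $2/d$ and $\nu+d+1/2$.*

*(ii) If $\mu_->\mu_c$, then $\Lambda_n=O_P(1)$.*

*(iii) Suppose that the shape is fixed at $\mu\in(\lambda,\mu_c)$, that (R) holds, and that $L$ is bounded. Then $c\log n\le\Lambda_n\le C\log n$ with probability tending to one.*

*Proof.* By Proposition 1, the maximum of $\widehat\ell$ over the Matérn parameters is $O_P(1)$. Thus
$$
\Lambda_n=2\max_{\theta\ \text{admissible}}\widehat\ell(\theta)+O_P(1).
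$$
Part (ii) follows from Proposition 1. Part (iii) follows from Propositions 2 and 3(b).

In case (i), Propositions 2 and 3(a) show that $\max\widehat\ell/\log N\to\psi(\bar\mu)>0$ in probability. This gives the first limit, since $\log N\sim d^{-1}\log n$.

Fix a small $\epsilon>0$. Because $\psi$ is strictly increasing, Proposition 2 with $\mu'=\bar\mu-\epsilon$ shows that, with probability tending to one, no maximizer has $\mu\le\bar\mu-\epsilon$. Proposition 1 likewise excludes maximizers with $\mu\ge\mu_c+\epsilon$ or $\delta\ge\Delta$. Since $\widehat\mu_n\le\mu_+$, the other two assertions follow. ∎

The divergence is entirely an effect of maximization, because $\ell(\tau,\theta)$ exceeds $t$ with probability at most $e^{-t}$ at any fixed parameter.

The proof also explains the location of the limit of $\widehat\mu_n$. For $\mu<\mu_c$, the data rule out every support shorter than $\Delta$, except those so close to $\Delta$ that few pairs of sites see the edge. About $N^{\psi(\mu)}$ distinguishable supports survive, and this number grows with $\mu$. For $\mu>\mu_c$, the edge is too smooth to separate neighbouring supports. Chance fits are therefore most plentiful just below $\mu_c$.

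## 5. Consequences for model selection

### 5.1. Tests and information criteria

The unified model has one parameter more than the Matérn model. A criterion with penalty $p_n$ per parameter prefers it when $\Lambda_n>p_n$. AIC has $p_n=2$, and the Bayesian information criterion (BIC) has $p_n=\log n$. Theorem 1(i) gives the critical penalty at once.

**Corollary 1.** *Let the Matérn model be true. Assume (S), (R), $\mu_-<\mu_c$ and $\mu_+=\infty$. The probability of selecting the Matérn model tends to zero if $\limsup p_n/\log n<2/d$, and to one if $\liminf p_n/\log n>2/d$. In particular, a likelihood ratio test with a fixed critical value has asymptotic size one.*

**Table 1.** Limiting behaviour of the unified model when the field is Matérn.

| $d$ | Limit of $\widehat\mu_n$ | Limit of $\Lambda_n/\log n$ | AIC selects | BIC selects |
|---|---|---|---|---|
| 1 | $\nu+3/2$ | $2$ | compact support | compact support |
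| 2 | $\nu+5/2$ | $1$ | compact support | borderline, not decided here |
| 3 | $\nu+7/2$ | $2/3$ | compact support | Matérn |

Two safeguards follow. One can impose $\mu_->\mu_c$. By Theorem 1(ii), any penalty $p_n\to\infty$ then retains a true Matérn model with probability tending to one. Alternatively, one can keep the smaller shapes and use a penalty $C\log n$ with $C>2/d$. The second safeguard rests only on Propositions 1 and 2, so it does not need (R).

### 5.2. The mean temperature example

In the temperature example of [2], $d=2$, $\nu=0$ and $n=624$. The reported estimate is $\widehat\mu=1/0.6342\approx1.58$, which is below $\mu_c=2.5$. The reported log-likelihoods give $\Lambda_n\approx13.2$.

AIC compares this value with $2$, whereas the leading term of $\Lambda_n$ for a Matérn field is $\log n\approx6.4$. The observed value exceeds both, and a first-order limit does not provide a $p$-value. We therefore do not claim that this particular fit is spurious. Corollary 1 shows that an advantage in AIC cannot by itself settle the matter.

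## 6. Conclusions

Nesting the Matérn model in the generalized Wendland family does not turn the choice of support into a regular testing problem. On a fixed domain, a true Matérn field drives the ML estimator of the shape to $\nu+d+1/2$, and the likelihood ratio statistic grows like $(2/d)\log n$. The value $\nu+d+1/2$ was known from a sufficient condition for the equivalence of Gaussian measures [4]. It is also the point where the likelihood ratio changes from tight to divergent.

We have assumed known smoothness, zero mean and no nugget effect. The polytope assumption enters through Lemma 3(a), and curved boundaries may change the constants below $\mu_c$. In the plane, the BIC penalty coincides with the leading term of $\Lambda_n$, so its behaviour depends on a second-order term that we have not determined. Other compactly supported families with a Matérn limit [1, 3] also have a power singularity at the edge of the support, and the same question can be asked of them.

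## References

[1] M. Bevilacqua, C. Caamaño-Carrillo, T. Faouzi, X. Emery, Parsimonious compactly supported covariance models in the Gauss hypergeometric class: identifiability, reparameterizations, and asymptotic properties, arXiv:2506.13646.

[2] M. Bevilacqua, C. Caamaño-Carrillo, E. Porcu, Unifying compactly supported and Matérn covariance functions in spatial statistics, J. Multivariate Anal. 189 (2022) 104949; arXiv:2008.02904.

[3] X. Emery, E. Porcu, M. Bevilacqua, Unified native spaces in kernel methods, arXiv:2501.01825.

[4] M. Bevilacqua, T. Faouzi, R. Furrer, E. Porcu, Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics, Ann. Statist. 47 (2019) 828–856.

[5] S. Castruccio, A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond, arXiv:2612.10006.

[6] S. Castruccio, Efficient estimation for Gaussian fields under infill asymptotics: a unified theory, arXiv:2612.19977.

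[7] C.-H. Chang, H.-C. Huang, C.-K. Ing, Asymptotic theory of generalized information criterion for geostatistical regression model selection, Ann. Statist. 42 (2014) 2441–2468.

[8] Y.-K. Cho, H. Yun, Newton diagram of positivity for ${}_1F_2$ generalized hypergeometric functions, Integral Transforms Spec. Funct. 29 (2018) 527–542.

[9] R. B. Davies, Hypothesis testing when a nuisance parameter is present only under the alternative, Biometrika 74 (1987) 33–43.

[10] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613–2626.

[11] T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. 34 (1980) 441–463.

[12] T. Gneiting, Compactly supported correlation functions, J. Multivariate Anal. 83 (2002) 493–508.

[13] J. A. Hartigan, A failure of likelihood asymptotics for normal mixtures, in: Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II, Wadsworth, 1985, pp. 807–810.

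[14] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[15] C. G. Kaufman, B. A. Shaby, The role of the range parameter for estimation and prediction in geostatistics, Biometrika 100 (2013) 473–484.

[16] K. V. Mardia, A. J. Watkins, On multimodality of the likelihood in the spatial linear model, Biometrika 76 (1989) 289–295.

[17] B. Matérn, Spatial Variation, 2nd ed., Springer, 1986.

[18] B. G. Quinn, Estimating the number of terms in a sinusoidal regression, J. Time Ser. Anal. 10 (1989) 71–75.

[19] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013), no. 82.

[20] S. G. Self, K.-Y. Liang, Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions, J. Amer. Statist. Assoc. 82 (1987) 605–610.

[21] A. B. Simas, J. Wallin, Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling, arXiv:2610.09105.

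[22] M. L. Stein, Interpolation of Spatial Data: Some Theory for Kriging, Springer, 1999.

[23] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[24] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.

[25] H. Zhang, Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics, J. Amer. Statist. Assoc. 99 (2004) 250–261.
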